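# Online machine covering with general reassignment cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online machine covering with restricted assignment. Jobs arrive one by one, the minimum load of $m$ machines is to be maximized, and jobs may be moved at individual costs. We allow an additive error of one largest job and do not restrict running time. For every fixed $\alpha>1$, the optimal amortized reassignment factor for competitive ratio $\alpha$ is
$$(1+o(1))\,\frac{\ln m}{x},\qquad\text{where}\quad \frac{x}{1-e^{-x}}=\alpha .$$
With a constant reassignment factor $\beta>1$, the optimal ratio is $(1+o(1))\ln m/(\beta-1)$. The upper bounds are deterministic. The lower bounds hold for randomized algorithms, for unit costs, and with any larger additive term. Hence the guarantees of Berndt, Eberle, and Megow (Oper. Res. Lett. 2022) for the makespan do not extend to covering. If costs equal sizes and $m$ is large enough, the optimal factor is $1+\Theta\big(1/(\alpha(\alpha-1))\big)$, so the choice of the cost model matters.

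*Keywords:* Online machine covering, Migration, Recourse, Lower bounds

## 1. Introduction

An online scheduler can often repair its early decisions by moving a few jobs. Two measures of this effort are common. The *recourse model* counts the moved jobs, and the *migration model* adds up their sizes. Both are special cases of a model in which every job has its own reassignment cost.

Berndt, Eberle, and Megow [4] studied this general model for minimizing the makespan under restricted assignment. They obtained competitive ratio $\mathcal O(\log\log mn)$ for $n$ jobs, and a constant ratio for unit-size jobs, each with a constant reassignment factor. They found it surprising that the three cost models admit the same guarantees. They also proposed the problem of maximizing the minimum load, with an additive constant in the guarantee. We determine the tradeoff between ratio and reassignment cost for that problem.

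There are $m$ machines. Job $j$ arrives in round $j$ with a size $p_j>0$, a nonempty set $M_j\subseteq[m]$ of eligible machines, and a cost $c_j\ge0$. After every round, each job present must be on an eligible machine. The recourse model has $c_j=1$, and the migration model has $c_j=p_j$.

For round $t$, let $C_{\min}(t)$ be the minimum load in the algorithm's assignment, let $C^\star_{\min}(t)$ be its best possible value, and let $p_{\max}(t)$ be the largest size so far. We omit $t$ when it is clear. An algorithm is *$\alpha$-competitive with additive term $Ap_{\max}$* if
$$\mathbb E[C_{\min}(t)]\ \ge\ C^\star_{\min}(t)/\alpha-A\,p_{\max}(t)$$
for every input and every round. The number $A$ may depend on $m$ and $\alpha$, and inputs are fixed in advance. The algorithm has *overhead* $\rho$ if, for every $t$, the expected cost of its moves in the first $t$ rounds is at most $\rho\sum_{j\le t}c_j$. The reassignment factor of [4] also charges for first assignments and equals $\beta=1+\rho$.

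With general costs, a deterministic algorithm needs some additive term even on two machines. Release one huge job of cost $1$ that is eligible on both. Then release jobs of cost $0$ alternately for the first machine only and the second machine only, with sizes that grow fast enough. The huge job must move after each of them.

### 1.1. Related work

Load balancing with general reassignment costs goes back to Westbrook [16] and to Andrews, Goemans, and Zhang [1]. Under restricted assignment and without moves, the competitive ratio for the makespan is logarithmic [3]. Gupta, Kumar, and Stein [11] achieved $\mathcal O(\log\log mn)$ with constant recourse, and [4] extended this to general costs. Krishnaswamy, Li, and Suriyanarayana [12] treat unrelated machines. They obtain ratio $2+\varepsilon$ with recourse $\mathcal O_\varepsilon(\log n)$, and ratio $\mathcal O(\log\log n/\log\log\log n)$ with constant recourse.

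For unit-size jobs with general costs and a feasible capacity $T$ given in advance, [12] maintains makespan $\lceil(1+\varepsilon)T\rceil$ with reassignment factor $\mathcal O(1/\varepsilon)$. Bernstein, Holm, and Rotenberg [5] show that maintaining the exact optimum can take $\Omega(T)$ moves per job, where $T$ is the final makespan.

Online covering has mainly been studied on identical machines, both without moves [2] and with bounded migration [10, 13, 15]. There, a constant amortized migration factor suffices for ratio $1+\varepsilon$ [15]. Buchem et al. [8] give offline schemes with additive error $\varepsilon p_{\max}$. Under restricted assignment, Biburger, Megow, and Shahkarami [7] obtain logarithmic bounds for irrevocable allocations, measured against proportional shares rather than the optimal minimum load. We know of no earlier bounds for covering with reassignments under restricted assignment.

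### 1.2. The approach by Berndt, Eberle, and Megow [4]

The algorithm in [4] splits the jobs into big and small ones. Both kinds are scheduled with the help of the flow algorithm of [11], and the optimal makespan is estimated by guessing and doubling. Doubling is cheap for the makespan because old jobs may stay where they are: the loads from earlier guesses form a geometric series.

For covering, old jobs are a resource. As the optimum grows, the same jobs can be needed on fewer and fewer machines, and they remain significant until the optimum has grown by a factor of about $m$. This is the source of the term $\ln m$ in our bounds.

### 1.3. Our framework and our contribution

Throughout, $\varphi(y)=(1-e^{-y})/y$, and $x$ is the unique positive number with $\varphi(x)=1/\alpha$. Elementary estimates give $\alpha-1<x\le2(\alpha-1)$.

Our main result (Corollary 1) is that, whenever $|\ln(\alpha-1)|=o(\ln m)$, the optimal overhead with additive term $p_{\max}$ is
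$$(1+o(1))\,\frac{\ln m}{x}.$$
This holds for general costs and for the recourse model. For example, overhead $\ln m$ buys ratio $e/(e-1)+o(1)$, while constant overhead buys only a logarithmic ratio. The lower bound already holds for unit-size jobs with general costs, for which [4] obtains a constant ratio for the makespan.

Our hard instance retires machines one at a time, as in the classical nested constructions [3]. In addition, it gives the machines harmonic initial loads. These loads let each machine wait until the flexible jobs can just suffice to serve it, and they produce the exact constant. The matching randomized algorithm uses doubling with a random offset, a standard device [9]. To derandomize it, we split the jobs into classes that take turns in following the optimum.

In the migration model, the optimal overhead is $\Theta(1/(\alpha(\alpha-1)))$ for $m\ge\max\{2\alpha,1/(\alpha-1)\}$ (Theorem 4). One of the constructions used there also applies to the makespan. With general costs and $m\ge1/\varepsilon$, ratio $1+\varepsilon$ requires overhead $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$, even with an additive term (Theorem 5).

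## 2. Online machine covering

We first prove the lower bound. Then we develop the randomized algorithm and derandomize it. We call a job *flexible* if it is eligible everywhere and *private* if it is eligible on only one machine. We use twice that $e^y-1\ge y+y^2/2$ implies
$$1-\frac{y}{e^y-1}\ \ge\ \frac{y}{2+y}\qquad(y>0).\tag{1}$$

### 2.1. The lower bound

**Theorem 1.** *Let $\alpha>1$. Every randomized algorithm that is $\alpha$-competitive with some additive term $Ap_{\max}$ has overhead*
$$\rho\ \ge\ \frac{\ln m-|\ln x|-5}{x}.$$
*This holds for unit-size jobs with costs in $\{0,1\}$, and also for unit-cost jobs of two sizes.*

**Proof.** Put
$$q=e^{-x},\qquad \nu=1-q-xq>0,\qquad a=\lceil1+2/x\rceil,\qquad h=\lfloor m/(1+x)\rfloor .$$
If $h=0$, the claimed bound is negative, so assume $h\ge1$. Let $R$ be a parameter that tends to infinity while everything else stays fixed.

Flexible jobs have size $1$ and cost $1$. Private jobs have a common size $P$. For the first claim, $P=1$ and their cost is $0$. For the second, $P=\lceil\sqrt R\,\rceil$ and their cost is $1$. Each private load mentioned below is rounded up to a multiple of $P$. In both cases, $p_{\max}=o(R)$ and the private jobs have total cost $o(R)$.

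*The instance.* First, $N=\lceil\nu R\rceil+m$ flexible jobs arrive. Select the $h$ machines with the smallest expected load at this point, and name them $a,\dots,a+h-1$. This choice depends only on the algorithm, not on its random bits. In expectation, the selected machines hold at most $hN/m$ jobs.

Next, each selected machine $i$ receives private load $qR/i$. Every other machine is *retired*, which means that it receives private load $R$. Finally, for $i=a+h-1,\dots,a$ in decreasing order, we call the current round *checkpoint $i$* and then retire machine $i$.

*The optimum.* At checkpoint $i$, only machines $a,\dots,i$ are not retired. The volume needed to raise all of them to load $R/(i+1)$ is at most
$$\sum_{u=a}^{i}\Big(\frac R{i+1}-\frac{qR}u\Big)^+\le\int_{q(i+1)}^{i+1}\Big(\frac R{i+1}-\frac{qR}u\Big)\,du=\nu R,$$
because the summand is nondecreasing in $u$. Rounding up to whole jobs adds at most $m$. Thus $C^\star_{\min}\ge R/(i+1)$ at checkpoint $i$.

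*The algorithm.* It follows that, at checkpoint $i$, the expected number of flexible jobs on machine $i$ is at least
$$\frac{R}{\alpha(i+1)}-\frac{qR}{i}-o(R).$$
Each such job either was on $i$ when the last flexible job had arrived, or was moved to $i$ later. Moves counted for different $i$ have different destinations. Hence the expected number of moves is at least $R\Sigma-hN/m-o(R)$, where
$$\Sigma=\sum_{i=a}^{a+h-1}\Big(\frac1{\alpha(i+1)}-\frac qi\Big)\ \ge\ \Big(\frac1\alpha-q\Big)\ln\Big(1+\frac ha\Big)-\frac1{\alpha a}.$$
Since $1/\alpha=(1-q)/x$, we have $1/\alpha-q=\nu/x$. By (1), $1-\alpha q\ge x/(2+x)\ge1/a$, and so $1/(\alpha a)\le\nu/x$. The total cost of all jobs is $\nu R+o(R)$. Dividing by it and letting $R\to\infty$ gives
$$\rho\ \ge\ \frac{\ln(1+h/a)-1}{x}-\frac hm .$$
Finally, $h/m\le1/x$, and
$$1+\frac ha\ \ge\ \frac{m}{(1+x)a}\ \ge\ \frac{mx}{2(1+x)^2}\ \ge\ \frac{m}{8\max\{x,1/x\}} .$$
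As $2+\ln8<5$, the theorem follows. □

### 2.2. Levels and active jobs

Both of our algorithms follow a sequence of nearly optimal partial assignments in which each job occurs only for a limited time. Fix $\varepsilon\in(0,1/4]$ and set
$$\delta=\frac{\varepsilon\min\{1,x\}}{30},\qquad K=\Big\lfloor\frac{(1-\varepsilon)x}{\delta}\Big\rfloor,\qquad L=\Big\lceil\frac1\delta\ln\frac{4m}{\delta^3}\Big\rceil .$$
Then $(1-2\varepsilon)x\le\delta K\le(1-\varepsilon)x$. By (1), $(\ln\varphi)'(y)\le-1/(2+y)$. Therefore
$$\varphi(\delta K)\ \ge\ \varphi(x)\exp\Big(\frac{\varepsilon x}{2+x}\Big)\ \ge\ \frac{1+10\delta}{\alpha}.\tag{2}$$

For $k\in\mathbb Z$, let $T_k=e^{\delta k}$. Since $1-e^{-\delta}\ge\delta/2$, we have $\sum_{l\le k}T_l\le2T_k/\delta$. *Level $k$ is reached* in the first round $t_k$ in which $C^\star_{\min}\ge T_k$. Levels reached in the same round are processed in increasing order. The *current level* is the highest one reached, and it satisfies $T_k\ge(1-\delta)C^\star_{\min}$. While $C^\star_{\min}=0$, there is nothing to prove.

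If $T_k<\delta p_{\max}(t_k)$, let $\sigma_k$ be the empty assignment. Otherwise, take an optimal assignment of round $t_k$ and drop jobs until every machine has an inclusion-minimal job set of size at least $T_k$. Call the result $\sigma_k$. Its loads are at most $T_k+p_{\max}(t_k)\le2T_k/\delta$. At any time, only finitely many $\sigma_k$ are nonempty.

A job is *born* at the first level $b$ for which $\sigma_b$ uses it. Let $B_b$ be the set of jobs born at level $b$. They have size at most $T_b/\delta$. We call them *active* at levels $b,\dots,b+L-1$. Let $\tau_k$ be the restriction of $\sigma_k$ to the jobs active at level $k$. Discarding a negligible old part of the instance is a familiar step, used for the makespan in [12].

**Lemma 1.** *In every round $t\ge t_k$, the assignment $\tau_k$ gives each machine load at least $(1-\delta)T_k-\delta p_{\max}(t)$.*

**Proof.** If $\sigma_k$ is empty, the bound is negative. Otherwise, the jobs omitted from $\sigma_k$ were born at levels up to $k-L$. Their total size is at most
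$$\sum_{l\le k-L}\frac{2mT_l}{\delta}\le\frac{4m}{\delta^2}\,e^{-\delta L}\,T_k\le\delta T_k .\qquad\square$$

In both algorithms, a new job goes to an arbitrary eligible machine. To *implement* a partial assignment means to move the jobs it uses to their prescribed machines and to leave all others in place.

### 2.3. The randomized algorithm

Choose $r\in\mathbb Z_K$ uniformly at random. Whenever a level $k\equiv r\pmod K$ is reached, implement $\tau_k$.

**Theorem 2.** *This algorithm is $\alpha$-competitive with additive term $\varepsilon p_{\max}$. It does not need to know the costs, and the expected number of moves of each job is at most*
$$\frac LK\ \le\ \frac{\ln(4m/\delta^3)+\delta}{(1-2\varepsilon)x}.$$

**Proof.** The assignments $\tau_k$ do not depend on $r$. A job is active at $L$ levels, each of which is implemented with probability $1/K$. This gives the bound on moves.

Let $k$ be the current level. The last implemented level is uniform on $\{k-K+1,\dots,k\}$. We have $\frac1K\sum_{s=0}^{K-1}e^{-\delta s}\ge\varphi(\delta K)$. Hence Lemma 1 and (2) give
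$$\mathbb E[C_{\min}]\ \ge\ (1-\delta)^2\varphi(\delta K)\,C^\star_{\min}-\delta p_{\max}\ \ge\ C^\star_{\min}/\alpha-\varepsilon p_{\max}.\qquad\square$$

### 2.4. The deterministic algorithm

**Theorem 3.** *For $m\ge3$, $\alpha>1$ and $\varepsilon\in(0,1/4]$, there is a deterministic algorithm that is $\alpha$-competitive with additive term $p_{\max}$ and has overhead at most*
$$(1+\mathcal O(\varepsilon))\,\frac{\ln m+\mathcal O_\varepsilon(\ln\ln m+|\ln x|)}{x}.$$

We want to realize the average of the recent assignments $\tau_l$. Jobs born long ago are small. We color them with $K$ colors and move one color per level. Recently born jobs may be big, and we round their average assignment anew at each level.

The first tool is the slot rounding of Shmoys and Tardos [14]; see [6] for additive rounding in the covering problem. We include the short proof.

**Lemma 2.** *Let $z_{ij}\ge0$ be supported on eligible pairs, with $\sum_iz_{ij}\le1$ for all $j$, and let all sizes be at most $p$. There is a partial assignment that gives every machine $i$ load at least $\sum_jp_jz_{ij}-p$ and uses jobs of total cost at most $\sum_{i,j}c_jz_{ij}$.*

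**Proof.** For each machine $i$, list the masses $z_{ij}$ by nonincreasing job size. Cut the list into full slots of mass $1$ and a last slot of mass less than $1$. This yields a fractional matching of jobs to slots that saturates all full slots. By integrality of the bipartite matching polytope, its support contains an integral matching that saturates all full slots at no greater cost. The job matched to a slot is at least as large as the fractional volume of the next slot. So only the volume of the first slot is lost, and that is at most $p$. □

The second tool is a coloring in which every color can imitate a $1/K$ share of *every* assignment. This is needed because colors are fixed before the later $\tau_l$ are known. Let $\Lambda=\ln(2mK/\delta)$, and write $c(B)=\sum_{j\in B}c_j$.

**Lemma 3.** *Let $B$ be a set of jobs of size at most $p$, and let $(n_r)_{r\in\mathbb Z_K}$ be nonnegative numbers with sum $L$. There is a coloring $\chi:B\to\mathbb Z_K$ with the following properties:*

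1. *For every color $r$ and every partial assignment of $B$, with loads $d_i$, there is a partial assignment of the jobs of color $r$ with loads at least $(1-\delta)d_i/K-2p\Lambda/\delta$.*
2. *$\sum_{j\in B}c_jn_{\chi(j)}\le\dfrac{L}{(1-\delta)K}\,c(B)$.*

**Proof.** For $S\subseteq[m]$, let $w(S)$ be the total size of the jobs in $B$ that are eligible on some machine of $S$. Let $w_r(S)$ be the part of it that has color $r$. Color the jobs independently and uniformly.

If $X$ is a sum of independent variables in $[0,p]$ with mean $\mu$, then
$$\mathbb E[e^{-\delta X/p}]\le e^{-(1-e^{-\delta})\mu/p}\le e^{-\delta(1-\delta)\mu/p}.$$
By Markov's inequality, $\mathbb P[X<(1-\delta)\mu-u]\le e^{-\delta u/p}$. Thus
$$w_r(S)\ \ge\ (1-\delta)\,w(S)/K-|S|\,p\Lambda/\delta\tag{3}$$
fails with probability at most $e^{-\Lambda|S|}$. The sum of these probabilities over all $r$ and all nonempty $S$ is $K\big((1+e^{-\Lambda})^m-1\big)\le\delta$.

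The left side of Property 2 is nonnegative and has mean $Lc(B)/K$. Conditioning on all inequalities (3) raises this mean by a factor of at most $1/(1-\delta)$. So some coloring satisfies both (3) and Property 2.

For Property 1, give machine $i$ the demand $\big((1-\delta)d_i/K-p\Lambda/\delta\big)^+$. Let $S$ be a set of machines with positive demand. Since $\sum_{i\in S}d_i\le w(S)$, inequality (3) shows that the total demand of $S$ is at most $w_r(S)$. By the max-flow min-cut theorem, the jobs of color $r$ can meet all demands fractionally. Lemma 2 loses a further $p\le p\Lambda/\delta$. □

We now describe the algorithm. Put
$$K'=\min\Big\{K,\Big\lceil\frac1\delta\ln\frac1\delta\Big\rceil\Big\},\qquad D=\Big\lceil\frac1\delta\ln\frac{4K\Lambda}{\delta^4}\Big\rceil .$$
If $x\le1$, then $K\le30/\varepsilon$, and otherwise $\delta=\varepsilon/30$. Hence $K'=\mathcal O_\varepsilon(1)$. Also, $\delta D=\mathcal O_\varepsilon(\ln\ln m+|\ln x|)$.

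The *window* of level $k$ is $W_k=\{k-K'+1,\dots,k\}$. For $b\le k$, the set $B_b$ is *old* at level $k$ if $b+D\le\min W_k$, and *young* otherwise. When level $k$ is reached, we do the following.

1. Color $B_k$ by Lemma 3, with $p=T_k/\delta$ and with $n_r$ the number of levels in $[k,k+L)$ that are congruent to $r$ modulo $K$.
2. For each $b$ with $b+D\le k<b+L$, apply Property 1 to color $k\bmod K$ and to the restriction of $\tau_k$ to $B_b$. Store the resulting partial assignment as $\pi_{b,k}$.
3. For each old set $B_b$, implement $\pi_{b,l}$ for all $l\in W_k$ with $l<b+L$.
4. For the jobs of the young sets, let $z_{ij}=\frac1K|\{l\in W_k:\tau_l(j)=i\}|$. Round $z$ by Lemma 2 and implement the result.

The levels in a window have distinct residues modulo $K$. So the assignments in Steps 3 and 4 use pairwise disjoint sets of jobs.

**Proof of Theorem 3.** Let $k$ be the current level. Fix a machine $i$, and let $d(l)$ be its load under $\tau_l$. For $l\in W_k$, the additive losses of the assignments $\pi_{b,l}$ sum to at most
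$$\sum_{b\le l-D}\frac{2\Lambda T_b}{\delta^2}\le\frac{4\Lambda}{\delta^3}\,e^{-\delta D}\,T_l\le\frac{\delta T_l}K .$$
Step 4 loses at most $p_{\max}$. By Lemma 1, the load of $i$ is therefore at least
$$\frac1K\sum_{l\in W_k}\big((1-\delta)d(l)-\delta T_l\big)-p_{\max}\ \ge\ \frac{1-3\delta}K\sum_{l\in W_k}T_l-(1+\delta)p_{\max}.$$
By the choice of $K'$,
$$\frac1K\sum_{l\in W_k}T_l\ \ge\ \frac{1-e^{-\delta K'}}{\delta K}\,T_k\ \ge\ (1-\delta)^2\varphi(\delta K)\,C^\star_{\min}.$$
Now use (2) and $(1-5\delta)(1+10\delta)\ge1+\delta$. The load is at least $(1+\delta)(C^\star_{\min}/\alpha-p_{\max})$. As loads are nonnegative, the competitive guarantee follows.

It remains to bound the cost. A set $B_b$ is young at fewer than $D+K'$ levels. Since $\sum_iz_{ij}\le K'/K$, Lemma 2 lets us charge each execution of Step 4 to the young sets, at most $(K'/K)\,c(B_b)$ to each.

Once $B_b$ is old, a job $j\in B_b$ moves at most once for each $l\in[b,b+L)$ with $l\equiv\chi(j)$. Indeed, after $\pi_{b,l}$ is first implemented, its jobs stay in place for as long as $l$ is in the window. Property 2 bounds the cost of these moves.

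The sets $B_b$ are disjoint and contain only jobs that have already arrived. Hence
$$\rho\ \le\ \frac{L/(1-\delta)+(D+K')K'}{K}\ \le\ \frac{\delta L/(1-\delta)+(\delta D+\delta K')K'}{(1-2\varepsilon)x}.$$
Since $\delta L=\ln m+\mathcal O_\varepsilon(1+|\ln x|)$, this is the claimed bound. □

**Corollary 1.** *Consider general costs or the recourse model, deterministic or randomized algorithms, and any additive term $Ap_{\max}$ with $A\ge1$. As $m\to\infty$, the following hold:*

1. *If $\alpha=\alpha(m)>1$ satisfies $|\ln(\alpha-1)|=o(\ln m)$, the optimal overhead for ratio $\alpha$ is $(1+o(1))\ln m/x$.*
2. *For fixed overhead $\rho>0$, the optimal ratio is $(1+o(1))\ln m/\rho$.*

**Proof.** In the first claim, $|\ln x|=o(\ln m)$. Combine Theorem 1 with Theorem 3 for arbitrarily small $\varepsilon$. For the second claim, apply the first to $\alpha=(1\pm\varepsilon)\ln m/\rho$, where $x=(1+o(1))\alpha$. □

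## 3. The migration model

The instance of Theorem 1 needs private jobs that are cheap relative to their size. When costs equal sizes, the dependence on $m$ disappears.

**Theorem 4.** *Let $\alpha>1$ and $m\ge\max\{2\alpha,1/(\alpha-1)\}$. In the migration model, the optimal overhead for ratio $\alpha$ is $\Theta\big(1/(\alpha(\alpha-1))\big)$. The upper bound is deterministic and has additive term $p_{\max}$. The lower bound holds for randomized algorithms, unit-size jobs, and any additive term $Ap_{\max}$.*

### 3.1. The upper bound

We use levels as before, with different values $T_k$. At current level $k$, the total cost of all jobs is at least $mT_k$.

For $\alpha\le2$, let $T_k=\alpha^k$. When level $k$ is reached and $T_k\ge p_{\max}$, give every machine a minimal subset of size at least $T_k$ of its jobs in an optimal assignment. This costs at most $2mT_k$, so the overhead is at most $2\alpha/(\alpha-1)$. If the current level was skipped, then $C^\star_{\min}/\alpha<p_{\max}$ and the guarantee is trivial. Otherwise $C_{\min}\ge T_k>C^\star_{\min}/\alpha$.

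For $\alpha>2$, let $T_k=2^k$. We simulate the greedy algorithm that puts each job on an eligible machine of least simulated load, and new jobs go to their greedy machines. When level $k$ is reached, let $\theta=2T_k/\alpha$. We skip the level if $\theta<p_{\max}$.

Otherwise, we return all displaced jobs to their greedy machines and fix an optimal assignment. While some machine has load below $\theta$, we *serve* it: we move to it a minimal subset of size at least $\theta$ of its optimal jobs. These subsets are disjoint and have size at most $2\theta$, so each machine is served at most once. The competitive guarantee follows as in the first case.

Let $U$ be the set of machines with greedy load below $5\theta$. A job that is eligible in $U$ was placed by the greedy algorithm on a machine whose load was then below $5\theta$. Such jobs have total size at most $6m\theta$. Since the optimum covers $U$ with them, $|U|\le6m\theta/T_k=12m/\alpha$.

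Let $S$ be the set of served machines. Each machine in $S\setminus U$ lost load more than $4\theta$, and the total size moved is at most $2\theta|S|$. Thus $|S|\le2|U|$, and serving costs at most $96mT_k/\alpha^2$. Counting the return moves and summing over the levels gives overhead at most $384/\alpha^2$.

### 3.2. The lower bound

We first show $\rho\ge1/(12\alpha^2)$. All jobs have size and cost $1$. Release $mu$ flexible jobs, with $u\to\infty$. Select the $h=\lfloor m/(2\alpha)\rfloor\ge m/(4\alpha)$ machines of smallest expected load, and give every other machine $\lfloor2\alpha u\rfloor$ private jobs. Now $C^\star_{\min}\ge\lfloor2\alpha u\rfloor$. So the total expected load of the selected machines must rise from at most $hu$ to at least $2hu-\mathcal O(1)$. There are at most $3\alpha mu$ jobs, which gives the bound.

This proves Theorem 4 for $\alpha>1+1/32$. For smaller $\alpha$, we adapt the alternating insertions of Bernstein, Holm, and Rotenberg [5] and repeat them at several scales. The argument also applies to the makespan, where competitiveness means $\mathbb E[C_{\max}]\le\alpha C^\star_{\max}+Ap_{\max}$.

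**Theorem 5.** *Let $\alpha=1+\varepsilon$ with $0<\varepsilon\le1/32$, and let $m\ge1/\varepsilon$. For either objective and any additive term $Ap_{\max}$, every randomized $\alpha$-competitive algorithm for unit-size jobs has overhead $\Omega(1/\varepsilon)$ if all costs are $1$. It has overhead $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ if costs in $\{0,1\}$ are allowed.*

**Proof.** Let $Q\ge4$ be the largest power of two with $Q\le1/(8\varepsilon)$. Arrange $g=2Q$ machines in a cycle. For each edge, release $2W$ *edge jobs* of cost $1$ that are eligible on its two ends. Here $W\to\infty$ is a multiple of $Q$. We run $\lfloor m/g\rfloor$ such cycles in parallel. The leftover machines receive private jobs so that their load equals the average load of a cycle at every checkpoint below.

*A step.* A step at scale $\ell\in\{Q,Q/2,\dots,2\}$ starts with equal private loads on the cycle. Put $u=2W/\ell$, and color arcs of $\ell$ consecutive machines alternately red and blue. Add $2u$ private jobs to each red machine (first checkpoint), then $4u$ to each blue machine (second checkpoint), and then $2u$ to each red machine. The private loads are equal again, and the average load has grown by $4u$.

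At both checkpoints the loads can be balanced perfectly. Start by splitting every edge evenly, and let each machine of the heavier color pass on $u$ jobs toward the nearer end of its arc. At most $\ell u/2=W$ jobs cross any edge. So both optima equal the average load.

Suppose that the average load is at most $2Qu$ throughout the step. Let $e_i$ be the load of machine $i$ minus the average at a checkpoint, and put $\gamma=u/4+A$. Then $\sum_ie_i=0$. Moreover, $\mathbb E[e_i]\ge-\gamma$ for all $i$ in the covering problem, and $\mathbb E[e_i]\le\gamma$ for all $i$ in the makespan problem.

Let $\psi_i$ be the distance from $i$ to the nearest midpoint of an edge between two arcs, taken positive on blue machines and negative on red ones. Then
$$\sum_i\psi_i=0,\qquad\sum_i|\psi_i|=\frac{g\ell}4,\qquad|\psi_i|\le\frac\ell2 .$$
The numbers $\gamma+\mathbb E[e_i]$ for covering, or $\gamma-\mathbb E[e_i]$ for the makespan, are nonnegative and sum to $g\gamma$. Therefore
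$$\Big|\sum_i\psi_i\,\mathbb E[e_i]\Big|\le\frac{g\gamma\ell}2=\frac{gW}4+\mathcal O(1).$$

Let $\Phi$ be the sum, over all edge jobs, of the value $\psi_i$ of the machine holding the job. One move changes $\Phi$ by at most $1$. At the first checkpoint, a blue machine holds $2W+e_i+u$ edge jobs and a red one holds $2W+e_i-u$. Hence $\Phi=gW/2+\sum_i\psi_ie_i$. At the second checkpoint, $\Phi=-gW/2+\sum_i\psi_ie_i$. So the step forces at least $gW/2-\mathcal O(1)$ expected moves.

*The sequence.* We perform $Q/4$ steps at each scale, starting with $\ell=Q$. During one scale the average load grows from $Qu$ to $2Qu$, and $u$ doubles at the next scale. So the assumption on the average load always holds. Each scale forces $QgW/8-\mathcal O(1)$ moves per cycle.

With unit costs, stop after the first scale. There are at most $8gW$ jobs per cycle, including those on leftover machines, so $\rho\ge Q/64$. If private jobs have cost $0$, use all $\log_2Q$ scales. The total cost per cycle is $2gW$, so $\rho\ge(Q/16)\log_2Q$. Since $Q>1/(16\varepsilon)$, both claims follow. □

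The first claim completes the proof of Theorem 4. The second shows that the factor $\mathcal O(1/\varepsilon)$ of [12], obtained for a capacity given in advance, is unattainable against the current optimal makespan.

## 4. Concluding remarks

For covering, unit costs are asymptotically as hard as general costs, while costs equal to sizes are easier by a factor of order $\log m$ at every fixed ratio. The agreement of the three models observed in [4] thus depends on the objective.

If jobs may also depart, no ratio $\alpha<m$ is possible with bounded overhead and general costs. Keep $N$ flexible jobs of size and cost $1$. For $i=1,\dots,m$ in turn, insert and delete private unit-size jobs of cost $0$ so that machine $i$ has none and every other machine has $N$. Machine $i$ must then hold $N/\alpha-A$ flexible jobs in expectation. One pass therefore forces at least $m(N/\alpha-A)-N$ moves. This is positive for large $N$, and the pass can be repeated indefinitely.

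Three questions remain. Our randomized algorithm needs only the additive term $\varepsilon p_{\max}$, and we do not know whether a deterministic algorithm attains the same tradeoff with it. Our algorithms compute optimal assignments and search for colorings, so a deterministic polynomial-time version would be of interest. Finally, we do not know whether the bound $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ for the makespan is tight.
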